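\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Parallel Complexity of Variational Inequalities and Saddle Point Problems on the Cube with Inexactly Given Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parallel Complexity with Inexactly Given Operators}
\institute{}
\maketitle

\begin{abstract}
We study how many rounds of polynomially many parallel queries a randomized method needs to solve a non-smooth problem on the cube $[-1,1]^n$. The operator is bounded in the $\ell_1$-norm, is only $\sigma$-monotone or a $\sigma$-subgradient, and is observed with an adversarial error of $\ell_1$-norm at most $\zeta$. For a fixed small accuracy $\eps$ and $\sigma,\zeta\le\eps/1000$, we determine the number of rounds up to logarithmic factors. It is $n^{1/3}+\sigma^2n$ for convex minimization, and $n^{1/3}+(\sigma+\zeta^2)n$ for convex-concave saddle point problems and variational inequalities. In particular, for $\sigma=0$, any fixed $\zeta>0$ in this range leaves minimization solvable in about $n^{1/3}$ rounds, but forces almost $n$ rounds for saddle point problems, as many as sequential Mirror Descent needs. For minimization and variational inequalities the bounds also match in $\eps$, provided that $\eps\ge n^{-1/4}$, $\sigma\le\eps^5$ and $\zeta\le\eps^3$.
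\end{abstract}

\section*{Introduction}

Convex minimization, convex-concave saddle point problems and monotone variational inequalities with bounded operators are usually regarded as equally hard, because Mirror Descent solves all three with the same estimate. Titov, Stonyakin, Alkousa and Gasnikov \cite{TSAG} showed that this method also tolerates a defect $\sigma$ of monotonicity, which is simply added to the final error. In the same article they rely on the Fast Gradient Method, which is faster on smooth problems but accumulates errors \cite{DGN}.

We ask how much error a method can tolerate if it is to be faster than Mirror Descent. On the cube, at fixed accuracy, the total number of queries cannot be reduced \cite{NY}. We therefore follow Nemirovski \cite{N94} and count parallel rounds. The answer turns out to separate minimization from the other two problems.

Let $X=[-1,1]^n$ with $n$ even, and let $g:X\to\R^n$ be a Borel operator with $\|g(z)\|_1\le1$. We consider three classes of problems. Each inequality below is required for all $z,z'\in X$.

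\smallskip\noindent\textbf{(Min)} For a continuous convex function $f$,
\[
f(z)-f(z')\le\ip{g(z)}{z-z'}+\sigma .
\]
The error of a point $\hat z$ is $f(\hat z)-\min_X f$.

\smallskip\noindent\textbf{(SP)} For a continuous convex-concave function $f$ of $z=(x,y)\in\R^{n/2}\times\R^{n/2}$,
\begin{equation}\label{SP}
f(x,y')-f(x',y)\le\ip{g(z)}{z-z'}+\sigma .
\end{equation}
For $\sigma=0$ this means that $g=(\nabla_xf,-\nabla_yf)$ consists of subgradients. The error of $\hat z$ is $\max_yf(\hat x,y)-\min_xf(x,\hat y)$.

\smallskip\noindent\textbf{(VI)} The operator is $\sigma$-monotone:
\[
\ip{g(z)-g(z')}{z-z'}\ge-\sigma .
\]
The error of $\hat z$ is $\sup_{z\in X}\ip{g(z)}{\hat z-z}$.

\smallskip
In the first two classes $g$ is $2\sigma$-monotone. A method sees only a Borel oracle $\tilde g$ with $\|\tilde g(z)-g(z)\|_1\le\zeta$. In each round it queries at most $P$ points of $X$, chosen using the answers from earlier rounds. Other computations are free.

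Let $N_{\rm Min}$, $N_{\rm SP}$ and $N_{\rm VI}$ be the least numbers of rounds in which a randomized method guarantees a point of $X$ with expected error at most $\eps$. Throughout,
\begin{equation}\label{range}
0<\eps\le 1/200,\qquad 0\le\sigma,\zeta\le\eps/1000 .
\end{equation}
Mirror Descent with the Euclidean prox-function solves all three problems in $\mathcal O(n/\eps^2)$ rounds with $P=1$. We prove that for fixed $\eps$ and a sufficiently large polynomial $P$,
\begin{equation}\label{law}
N_{\rm Min}=\widetilde\Theta\big(n^{1/3}+\sigma^2n\big),\qquad
N_{\rm SP},\,N_{\rm VI}=\widetilde\Theta\big(n^{1/3}+(\sigma+\zeta^2)\,n\big),
\end{equation}
where the tilde hides logarithmic factors.

The closest earlier results concern minimization with an exact or unbiased oracle. Nemirovski \cite{N94} proved that about $n^{1/3}$ rounds are necessary on the cube. For randomized methods and other norms, see \cite{DG,NSB}. Parallel acceleration by smoothing goes back to \cite{DBW}. The estimate $\widetilde{\mathcal O}(n^{1/3}\eps^{-2/3})$ was obtained in \cite{BJLLS,ReSQue} for the Euclidean ball and in \cite{CGJS} for the cube.

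For smooth minimization it is known that acceleration accumulates errors of the type $\sigma$ \cite{DGN}, but not additive gradient errors on a bounded domain \cite{dA}. Our estimate for (Min) is the parallel counterpart of these facts. For exactly monotone operators, acceleration was recently obtained with higher-order oracles \cite{ZWZ}. Our main concern is the dependence on $\sigma$ and $\zeta$ for (SP) and (VI), for which we know of no earlier sharp bounds.

The paper has three main sections. Sect.~\ref{s1} presents the method. Sect.~\ref{s2} develops a scheme for lower bounds and applies it to minimization and to monotone operators. Sect.~\ref{s3} treats saddle point problems and compares the estimates. Under \eqref{range}, the contributions are the following.
\begin{itemize}
\item We give an accelerated parallel method for all three classes, with explicit dependence on $n,\eps,\sigma,\zeta$ (Theorem~\ref{upper}).
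\item We prove lower bounds for all randomized methods (Theorems~\ref{lower1} and~\ref{lower2}). For fixed $\eps$ they give \eqref{law}. With $\sigma=0$ and fixed $\zeta>0$, saddle point problems thus need cubically more rounds than minimization, up to logarithms.
\item For $\eps\ge n^{-1/4}$, $\sigma\le\eps^5$, $\zeta\le\eps^3$ and a sufficiently large polynomial $P$, we determine the dependence on all four parameters:
\[
N_{\rm VI}=\widetilde\Theta\left(\frac{n^{1/3}}{\eps^{2/3}}+\frac{n\sigma}{\eps^3}+\frac{n\zeta^2}{\eps^4}\right).
\]
\end{itemize}

\section{Accelerated Parallel Method for Problems with Inexactly Given Operator}\label{s1}

Put $\alpha=\eps/10$, $Q=(1-\alpha)X$ and $r=\alpha/\sqrt{2\ln 4n}$. The method uses a step $\tau$ and an inner accuracy $\delta$:
\begin{align*}
\text{(Min):}\quad&\tau=\max\big\{(\eps^2/n)^{1/3},\ 5\sigma/\alpha\big\},&\delta&=\alpha;\\
\text{(SP), (VI):}\quad&\tau=\max\big\{(\eps^2/n)^{1/3},\ \sqrt{5\sigma/\alpha},\ 16\zeta/\alpha\big\},&\delta&=\tau\alpha .
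\end{align*}
By \eqref{range}, $\tau\le1/2$. Let $\xi$ be a Gaussian vector $\mathcal N(0,r^2I)$ conditioned on the event $\|\xi\|_\infty\le\alpha$. This event has probability $\chi\ge1/2$. For $z\in Q$ define
\[
\bar g(z)=\E g(z+\xi),\qquad \bar f(z)=\E f(z+\xi).
\]
The operator $\bar g$ is $2\sigma$-monotone, and in the class (Min) it is a $\sigma$-subgradient of $\bar f$. As in \cite{BJLLS,ReSQue}, one round gives access to $\bar g$ on a whole ball.

\begin{lemma}\label{round}
Let $c\in Q$ and $\kappa\in(0,1)$. After one round of $T\lceil45n/\kappa^3\rceil$ queries, we can answer $T$ adaptively chosen requests $z\in Q$ with $\|z-c\|_2\le r$. Each answer $G$ has $\|G\|_2\le2$, and satisfies $\|G-\bar g(z)\|_1\le\zeta+\kappa$ with probability at least $1-\kappa$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $\mathcal N(0,r^2I)$. Draw $T$ independent groups of $\lceil45n/\kappa^3\rceil$ points $Z\sim\mathcal N(c,r^2I)$, and query those that lie in $X$. For each request $z$, take a fresh group and average the vectors
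\[
\tilde g(Z)\,\frac{\varphi(Z-z)}{\chi\,\varphi(Z-c)}\,\mathbf 1\{\|Z-z\|_\infty\le\alpha\}.
\]
The indicator vanishes when $Z\notin X$. Each vector has mean $\E\tilde g(z+\xi)$ and Euclidean second moment at most $16\exp(\|z-c\|_2^2/r^2)\le45$. Project the average onto the Euclidean ball of radius $2$, which contains this mean, and apply Chebyshev's inequality.\qed
\end{proof}

Call an answer \emph{accurate} if $\|G-\bar g(z)\|_1\le\zeta+\tau\alpha/100$. In all three classes our parameters satisfy
\[
2\sigma+8\tau(\zeta+\tau\alpha/100)\le\tau\delta .
\]
Consequently, for $z,z'\in Q$ with $\|z-z'\|_\infty\le4\tau$, accurate answers satisfy
\begin{align}
\ip{G-G'}{z-z'}&\ge-\tau\delta,\label{A}\\
\bar f(z)-\bar f(z')&\le\ip{G}{z-z'}+\tau\delta\qquad\text{in the class (Min).}\label{B}
\end{align}

We now describe the auxiliary problem. Fix a base point $\bar z\in Q$ and a prox-function $d(s)=\frac\rho2\|s-o\|_2^2$, where $o\in Q$ and $\rho>0$.

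\begin{definition}
A certificate $\pi$ is a finitely supported probability distribution on pairs $(s,G)$, where $s\in Q$ and $G$ is an answer at the point $(1-\tau)\bar z+\tau s$. We put
\[
s_\pi=\E_\pi s,\qquad q_\pi(u)=\E_\pi\big[\ip{G}{s-u}+d(s)\big]-d(u).
\]
\end{definition}

The function $q_\pi$ is a quadratic with Hessian $-\rho I$. We need a certificate with $q_\pi\le\delta$ on $Q$.

For any $c\in Q$, one round gives a certificate with
\begin{equation}\label{ball}
q_\pi(u)\le\delta/2\qquad\text{for all }u\in Q\text{ with }\|u-c\|_2\le r/\tau .
\end{equation}
Indeed, use Lemma~\ref{round} to make $T$ projected gradient steps on this set along the vectors $G+\nabla d(s)$. Their norms are at most $M=2+2\rho\sqrt n$. Let $\pi$ be uniform on the resulting pairs. With step size $2\sqrt n/(M\sqrt T)$, the standard estimate of the method gives
\[
q_\pi(u)\le\E_\pi\ip{G+\nabla d(s)}{s-u}\le2M\sqrt{n/T}.
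\]
So $T=\lceil16nM^2/\delta^2\rceil$ suffices. Algorithm~\ref{level} combines such local certificates in the manner of level methods \cite{LNN,Lan}.

\begin{algorithm}
\caption{Level method for the auxiliary problem.}\label{level}
\begin{algorithmic}[1]
\REQUIRE base point $\bar z$, prox-function $d$, starting point $c_1\in Q$.
\FOR{$k=1,2,\dots$}
\STATE In one round, find a certificate $\pi_k$ satisfying \eqref{ball} with $c=c_k$.
\STATE Set $S_k=\{u\in Q:\ q_{\pi_i}(u)\ge\delta\text{ for all }i\le k\}$.
\STATE If $S_k=\emptyset$, stop. Otherwise let $c_{k+1}$ be the Euclidean projection of $c_1$ onto $S_k$.
\ENDFOR
\ENSURE a mixture $\pi$ of $\pi_1,\dots,\pi_k$ with $q_\pi\le\delta$ on $Q$.
\end{algorithmic}
\end{algorithm}

When $S_k=\emptyset$, the required mixture exists by the minimax theorem.

\begin{lemma}\label{inner}
Algorithm~\ref{level} always stops within $1+4n\tau^2/r^2$ rounds. If all answers are accurate, the number of rounds is at most
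\[
1+\frac{\tau^2}{r^2}\Big(2\|s_\pi-c_1\|_2^2+\frac{24\delta}{\rho}\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{ball}, $\|c_{i+1}-c_i\|_2>r/\tau$. The sets $S_i$ are convex and nested, so
\[
\|c_{i+1}-c_1\|_2^2\ge\|c_i-c_1\|_2^2+r^2/\tau^2 .
\]
Hence $k\le1+\tau^2\|c_k-c_1\|_2^2/r^2$ in every round $k$. This proves the first claim.

Let $k$ be the last round and let $i<k$. Take independent pairs $(s,G)\sim\pi_i$ and $(s',G')\sim\pi$. Convexity of $d$ and \eqref{A} give
\[
q_{\pi_i}(s_\pi)+q_\pi(s_{\pi_i})\ge\E\ip{G-G'}{s-s'}\ge-\delta .
\]
Thus $q_{\pi_i}(s_\pi)\ge-2\delta$, while $q_{\pi_i}(c_k)\ge\delta$. At the midpoint $u$ of $s_\pi$ and $c_k$ we obtain
\[
q_{\pi_i}(u)\ge-\delta/2+\rho\|c_k-s_\pi\|_2^2/8 .
\]
If $\|c_k-s_\pi\|_2^2\ge12\delta/\rho$, then $u\in S_{k-1}$, where $S_0=Q$. Then $\|c_k-c_1\|_2\le\|u-c_1\|_2$, which implies $\|c_k-c_1\|_2\le\|s_\pi-c_1\|_2$. In either case
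\[
\|c_k-c_1\|_2\le\|s_\pi-c_1\|_2+\sqrt{12\delta/\rho},
\]
and the second claim follows.\qed
\end{proof}

Let $J$ be the least integer with $(1-\tau)^{J-1}\le\alpha/2$, and put
\begin{equation}\label{rho}
\rho_j=\frac{\delta}{\tau n}(1-\tau)^{j-J},\qquad\text{so that}\qquad\sum_{j=1}^J\frac{\delta}{\rho_j}\le n .
\end{equation}
For (Min), Algorithm~\ref{outer} is an accelerated proximal scheme. For (SP) and (VI), it is an implicit regularized best-response scheme, related to Halpern's iteration \cite{Hal}. Its potential is modelled on the Lyapunov function for best-response dynamics in \cite{HS}.

\begin{algorithm}
\caption{Accelerated parallel method.}\label{outer}
\begin{algorithmic}[1]
\STATE Set $z_0=p_0=0$.
\FOR{$j=1,\dots,J$}
\STATE Set $d(s)=\frac{\rho_j}2\|s-o\|_2^2$, with $o=p_{j-1}$ for (Min) and $o=0$ otherwise.
\STATE Run Algorithm~\ref{level} with $\bar z=z_{j-1}$ and $c_1=p_{j-1}$. Let $\pi$ be its output.
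\STATE Set $s_j=s_\pi$, $q_j=q_\pi$, $p_j=\arg\max_Qq_j$ and $z_j=(1-\tau)z_{j-1}+\tau s_j$.
\ENDFOR
\ENSURE $z_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, if \eqref{range} holds and $P\ge(n/\eps)^C$, then
\begin{align*}
N_{\rm Min}&\le C\Big(\frac{n^{1/3}}{\eps^{2/3}}+\frac{n\sigma^2}{\eps^4}\Big)\ln\frac n\eps,\\
N_{\rm SP},\,N_{\rm VI}&\le C\Big(\frac{n^{1/3}}{\eps^{2/3}}+\frac{n\sigma}{\eps^3}+\frac{n\zeta^2}{\eps^4}\Big)\ln\frac n\eps .
\end{align*}
\end{theorem}
\begin{proof}
Assume first that all answers are accurate. Let $\E_j$ denote expectation over the certificate of step $j$, and write $z=(1-\tau)z_{j-1}+\tau s$ under this expectation. Thus $\E_jz=z_j$. Put $D_j=\|s_j-p_{j-1}\|_2^2$. By strong concavity,
\begin{equation}\label{q}
q_j(u)\le\delta-\frac{\rho_j}2\|u-p_j\|_2^2\qquad\forall u\in Q .
\end{equation}

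\emph{The class (Min).} Let $u$ minimize $\bar f$ on $Q$, and put $\Delta_j=\bar f(z_j)-\bar f(u)$. Apply \eqref{B} with $z'=(1-\tau)z_{j-1}+\tau u$. Convexity and \eqref{q} give
\begin{align*}
\Delta_j&\le(1-\tau)\Delta_{j-1}+\tau\E_j\ip{G}{s-u}+\tau\delta\\
&\le(1-\tau)\Delta_{j-1}+2\tau\delta+\frac{\tau\rho_j}{2}\big(\|u-p_{j-1}\|_2^2-\|u-p_j\|_2^2-D_j\big).
\end{align*}
Divide by $\tau\rho_j$ and sum. Since $\Delta_0\le2$ and $\tau\rho_0\ge2/n$, we obtain from \eqref{rho}
\[
\frac{n\Delta_J}{\alpha}+\frac12\sum_{j=1}^JD_j\le\frac{7n}2 .
\]
Moreover, $f(z_J)\le\bar f(z_J)$ and $\min_Q\bar f\le\min_Xf+2\alpha+\sigma$. Hence the error is at most $8\alpha$, and $\sum_jD_j\le7n$.

\emph{The classes (SP) and (VI).} Put
\[
G_j=\E_jG,\qquad e_j=q_j(s_j),\qquad C_j=\E_j\ip{G}{z-z_j}.
\]
By convexity of $d$ we have $C_j\le\tau e_j\le\tau\delta$. Averaging \eqref{A} over two independent pairs from step $j$ gives $C_j\ge-\tau\delta/2$. In particular, $e_j\ge-\delta/2$.

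Points used in steps $j-1$ and $j$ lie within $\ell_\infty$-distance $2\tau$ of $z_{j-1}$. So \eqref{A} also gives, for $j\ge2$,
\[
\ip{G_j-G_{j-1}}{z_j-z_{j-1}}+C_j+C_{j-1}\ge-\tau\delta .
\]
After division by $\tau$ this implies
\begin{equation}\label{mono}
\ip{G_j}{z_{j-1}-s_j}\le\ip{G_{j-1}}{z_{j-1}-s_j}+e_{j-1}+2\delta .
\end{equation}
Define the potential
\[
V_j=\frac{\ip{G_j}{z_j-s_j}}{\rho_j}-\frac{\|s_j\|_2^2}2=\frac{\ip{G_j}{z_{j-1}-s_j}}{\rho_{j-1}}-\frac{\|s_j\|_2^2}2 .
\]
The definitions give the identity
\begin{equation}\label{id}
e_j+\ip{G_j}{z_j-u}=\rho_jV_j+q_j(u)+\frac{\rho_j}2\|u\|_2^2 .
\end{equation}
Use \eqref{id} and \eqref{q} with index $j-1$ and $u=s_j$. Then \eqref{mono} becomes
\[
V_j\le V_{j-1}+3\delta/\rho_{j-1}-D_j/2 .
\]
Since $V_1\le2/\rho_1\le n$, summation yields
\begin{equation}\label{pot}
V_J+\frac12\sum_{j=2}^JD_j\le4n .
\end{equation}
Next, $C_J-e_J\le\delta/2$, $\delta\le\alpha/2$ and $\rho_J=\alpha/n$. Hence \eqref{id} gives, for all $u\in Q$,
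\begin{equation}\label{res}
\E_J\ip{G}{z-u}=C_J+\ip{G_J}{z_J-u}\le\frac\alpha nV_J+\frac{5\alpha}4\le\frac{21\alpha}4 .
\end{equation}
At $u=z_J$ the left-hand side equals $C_J\ge-\alpha/8$, so $V_J\ge-2n$. By \eqref{pot} and $D_1\le n$, we get $\sum_jD_j\le13n$.

Let $Z=z+\xi$, where $z$ is drawn from the last certificate. Then $Z\in X$ and $\E Z=z_J$. For $z'\in X$, inequality \eqref{res} with $u=(1-\alpha)z'$ gives
\[
\E\ip{g(Z)}{Z-z'}\le\frac{21\alpha}4+2\Big(\zeta+\frac{\tau\alpha}{100}\Big)+2\alpha\le8\alpha-\sigma .
\]
The error of $z_J$ is therefore at most $8\alpha$. For (VI) this follows from $\sigma$-monotonicity, and for (SP) from \eqref{SP} and Jensen's inequality.

\emph{The number of rounds.} In all classes, Lemma~\ref{inner} and \eqref{rho} bound the number of rounds by $J+50n\tau^2/r^2$. Since $J=\mathcal O(\tau^{-1}\ln\eps^{-1})$, this is the claimed estimate. If the method exceeds this number, we interrupt it and output $0$.

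Finally, $\rho_1\le4/(\tau n)$, so the total number of answers is polynomial in $n/\eps$. Choose $\kappa$ in Lemma~\ref{round} polynomially small, so that all answers are accurate with probability at least $1-\alpha/3$. Every point of $X$ has error at most $3$. The expected error is thus at most $9\alpha<\eps$.\qed
\end{proof}

\section{Lower Bounds for Convex Minimization and Monotone Variational Inequalities}\label{s2}

Put
\[
L=\ln(8n^2P),\quad B=\min\Big\{\frac{n^{1/3}}{\eps^{2/3}},\sqrt n\Big\},\quad\psi(t)=n\min\Big\{\frac{t^2}{\eps^2},\,t\Big\}.
\]
From now on $c$ denotes small positive absolute constants. Fix a number of rounds $N\ge1$; linear problems show that zero rounds never suffice. Put
\[
K=2N+6,\qquad m=\lfloor n/(2K)\rfloor,\qquad\beta=\sqrt{2L/m},\qquad\Lambda=100\eps .
\]
We will always have $2K\le n$, so that $\beta^2\le8KL/n$.

Choose disjoint blocks of $m$ coordinates, numbered $i=5,\dots,K$. The indices $1,\dots,4$ are reserved for other purposes. Let $z^i$ be the part of $z$ in block $i$, and let $\omega_i\in\{\pm1\}^m$ be independent uniform vectors. Define
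\[
\ell_i(z)=\frac{\ip{\omega_i}{z^i}}m,\qquad
W_i(z)=\max\big\{\ip{v}{z^i}:\ \|v\|_2\le m^{-1/2},\ |\ip{\omega_i}{v}|\le\beta\big\}.
\]
Hidden linear forms of this kind go back to \cite{N94}, and $W_i$ is a blockwise version of the wall function of \cite{BJLLS}. We take the maximizer $v$ of least Euclidean norm as the subgradient of $W_i$. Both this subgradient and $\nabla\ell_i$ have $\ell_1$-norm at most $1$.

Block $i$ is \emph{quiet} at $z$ if
\[
|\ell_i(z)|\le\beta\|z^i\|_2/\sqrt m .
\]
In this case $W_i(z)=\|z^i\|_2/\sqrt m$, and neither this value nor the chosen subgradient depends on $\omega_i$. For fixed $z$, Hoeffding's inequality shows that a block is quiet with probability at least $1-2e^{-L}$. Let $k=k(z)$ be the largest index of a block that is not quiet, with $k=4$ if there is none.

A weight $w$ is \emph{admissible} if
\[
1\le w\le\min\Big\{\frac1{2\Lambda},\frac1{8\beta}\Big\}\qquad\text{and}\qquad\eta:=\frac{2\beta}w\le\frac1{16}.
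\]
For such a weight,
\begin{equation}\label{noise}
|\ell_i(z)|\le\frac\eta2\,wW_i(z)\qquad\forall i>k(z).
\end{equation}
Let $z^*\in X$ have blocks $-\omega_i$ and zeros elsewhere. Then
\begin{equation}\label{star}
\ell_i(z^*)=-1,\qquad wW_i(z^*)\le1/8 .
\end{equation}
The largest permitted $w$ gives $\eta=\max\{4\Lambda\beta,16\beta^2\}$. Hence, for $0<t\le1/16$,
\begin{equation}\label{param}
K\le c\,\psi(t)/L\quad\Longrightarrow\quad\text{some admissible $w$ has }\eta\le t .
\end{equation}

\begin{definition}
A family of problems with oracles, indexed by $\omega$, is called hiding if it has two properties.
\begin{enumerate}
\item For each $t\ge4$, some function of $z$ and $(\omega_i)_{i\le t+2}$ equals $\tilde g(z)$ whenever all blocks $i>t$ are quiet at $z$.
\item Every $\hat z\in X$ with $\ell_K(\hat z)\ge0$ has error at least $\Lambda/16$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{hide}
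If a class contains a hiding family, no randomized method with $N$ rounds guarantees expected error at most $\eps$ on this class.
\end{lemma}
\begin{proof}
Fix the random seed of the method. Run it against a simulator that, in round $j$, answers by the function from property~1 with $t=2j+2$. By induction, the queries of round $j$ depend only on $(\omega_i)_{i\le2j+2}$.

With probability at least $1-2NPKe^{-L}\ge3/4$, in every round $j$ all blocks $i>2j+2$ are quiet at all queries. On this event the simulated and real runs coincide.

The simulated output does not depend on $\omega_K$, so it satisfies $\ell_K(\hat z)\ge0$ with probability at least $1/2$. Errors are non-negative. The expected error over $\omega$ and the seed is therefore at least $\Lambda/64>\eps$.\qed
\end{proof}

\begin{theorem}\label{lower1}
If \eqref{range} holds, then for every $P\ge1$
\[
N_{\rm Min}\ge\frac cL\big(B+\psi(\sigma/\eps)\big),\qquad
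N_{\rm VI}\ge\frac cL\big(B+\psi(\zeta/\eps)\big),\qquad
N_{\rm SP}\ge\frac{cB}L .
\]
\end{theorem}
\begin{proof}
It suffices to prove each term separately. Place all blocks in the first half of the coordinates, and put $h(z)=w\max_iW_i(z)$. We break ties by the smallest index.

\emph{Convex functions.} Let
\[
f=\Lambda\max_{4\le i\le K}a_i,\qquad a_4=h-1,\qquad a_i=\ell_i-\frac i{8K}\quad(i\ge5).
\]
Let $g(z)=\tilde g(z)$ be $\Lambda$ times the subgradient of the largest piece among those with $i\le k+1$. Then $\|g\|_1\le\Lambda w\le1$, and property~1 holds.

Suppose that the overall maximum is attained at an index $j\ge k+2$. By \eqref{noise}, $h-1\le\eta h/2$, so $h\le2$. Hence $a_j-a_{k+1}\le2\eta-1/(8K)$. Thus $g$ is an exact subgradient if $\eta\le1/(16K)$, and a $\sigma$-subgradient if $\eta\le\sigma/(2\Lambda)$.

Let $\ell_K(\hat z)\ge0$. By \eqref{star}, $f(\hat z)-f(z^*)\ge3\Lambda/4$. This proves property~2 for (Min). It also proves it for (SP), since $f$ does not depend on $y$. If $g$ is exact, then at $z=(\hat z+z^*)/2$ we have
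\[
\ip{g(z)}{\hat z-z}=\ip{g(z)}{z-z^*}\ge f(z)-f(z^*)\ge\Lambda/4,
\]
which proves property~2 for (VI).

Now apply \eqref{param} and Lemma~\ref{hide}, noting that $K\le8N$. The choice $t=1/(16K)$ is possible when $K\le cB/L$, and gives the term $B$ for all three classes. The choice $t=\sigma/(2\Lambda)$ gives the term $\psi(\sigma/\eps)$.

\emph{Monotone operators.} Now put $a_4=h-1$, $a_i=\ell_i$ for $5\le i\le K$, and $a_{K+1}=\eta$. Let $\gamma_i$ be the subgradients of these functions. Define a running maximum and its increments by
\[
\lambda=\max_ia_i,\quad R_3=\lambda-1,\quad R_i=\max\{R_{i-1},a_i\},\quad\mu_i=R_i-R_{i-1}.
\]
Put $g=\Lambda\sum_i\mu_i\gamma_i$. We have $\mu_i\ge0$ and $\sum_i\mu_i=1$, so $\|g\|_1\le1$. Also $R_i\ge a_i$ and $\mu_i(R_i-a_i)=0$.

Denote values at $z'$ by primes, and put $b_i=R_i-R_i'$. Then
\begin{align*}
\Lambda^{-1}\ip{g(z)-g(z')}{z-z'}&\ge\sum_i(\mu_i-\mu_i')(a_i-a_i')\\
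&\ge\sum_i(b_i-b_{i-1})b_i\ge\frac{b_{K+1}^2-b_3^2}2=0 .
\end{align*}
So $g$ is monotone. The oracle is $\tilde g=\Lambda\sum_{i\le k+1}\mu_i\gamma_i$. By \eqref{noise}, $\ell_i\le\max\{\eta,h-1\}$ for $i>k$. These forms therefore do not affect $\lambda$, and property~1 holds.

If $k+2\le K$, the omitted non-zero vectors $\gamma_i$ have unit $\ell_1$-norm and total weight $R_K-R_{k+1}$. This weight is zero if $h>2$, and at most $2\eta$ otherwise. Thus $\|\tilde g-g\|_1\le2\Lambda\eta$.

Let $\ell_K(\hat z)\ge0$ and $z=(\hat z+z^*)/2$. Convexity and \eqref{star} give
\[
\Lambda^{-1}\ip{g(z)}{\hat z-z}\ge\sum_{i=4}^K\mu_i\Big(R_i+\frac78\Big)\ge\int_{\lambda-1}^{R_K}\Big(u+\frac78\Big)du .
\]
If $\lambda>\eta$, then $R_K=\lambda$ and the integral is at least $3/8$. If $\lambda=\eta$, then $R_K\ge\ell_K(z)\ge-1/2$ and the integral is at least $1/16$. This proves property~2. It remains to apply \eqref{param} with $t=\zeta/(2\Lambda)$ and Lemma~\ref{hide}.\qed
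\end{proof}

\section{Lower Bounds for Saddle Point Problems and $\sigma$-Monotone Operators}\label{s3}

For convex functions, hiding the later blocks cost a defect of order $\eta$. We now show that for saddle functions it costs only $\eta^2$.

Consider a game in which one player names an odd index from $\{1,\dots,K\}$ and the other names an even one. The smaller index wins one unit, and naming $i$ earns a bonus $a_i$. A pair of mixed strategies is a vector $\mu\ge0$ whose odd coordinates sum to $1$ and whose even coordinates sum to $1$. The odd player maximizes, and the even player minimizes,
\[
\mathcal L(a,\mu)=\sum_{i\ \rm odd}\mu_ia_i-\sum_{j\ \rm even}\mu_ja_j+\sum_{\substack{i<j\\ i\ {\rm odd},\ j\ {\rm even}}}\mu_i\mu_j .
\]
The value $\Phi(a)$ of the game is convex and non-decreasing in the odd bonuses. It is concave and non-increasing in the even ones. Put
\[
U_i(a,\mu)=a_i+\sum_{j>i,\ j-i\ \rm odd}\mu_j .
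\]
In an equilibrium, each player uses only indices that maximize $U_i$ among the indices of that parity. The duality gap of an arbitrary $\mu$ is
\begin{equation}\label{gap}
\Gamma(a,\mu)=\max_{i\ \rm odd}U_i+\max_{i\ \rm even}U_i-1-\ip\mu a .
\end{equation}

The first lemma says that the players undercut each other, so that little mass goes far into a range of almost equal bonuses.

\begin{lemma}\label{far}
Let $0<\eta\le1/16$ and $k\ge4$. Suppose that
\[
a_1=a_2=2\eta-1,\qquad a_3=h_{\rm odd}-1,\qquad a_4=h_{\rm even}-1,
\]
where $h_{\rm odd},h_{\rm even}\ge0$. Suppose also that $|a_i|\le\eta h_{(i)}/2$ for $i>k$, where $(i)$ is the parity of $i$. If an equilibrium $\mu$ uses an index $i\ge k+3$, then $h_{\rm odd},h_{\rm even}\le2$ and
\[
\sum_{i\ge k+3}\mu_i\le5\eta .
\]
\end{lemma}
\begin{proof}
Let $i\ge k+3$ be the largest index used, so that $U_i=a_i$. Comparison with index $3$ or $4$ gives $h_{(i)}-1\le\eta h_{(i)}/2$. Hence $h_{(i)}\le2$, and the best payoff of the owner of $i$ is at most $\eta$.

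Since $U_1=2\eta$, this owner is the even player. Then $U_2=2\eta-\mu_1\le\eta$, so $\mu_1>0$. The best payoff of the odd player is therefore $2\eta$, which implies $h_{\rm odd}\le1+2\eta\le2$. Now $|a_j|\le\eta$ for all $j>k$, and
\[
-2\eta+\sum_{j\ge k+3}\mu_j\le U_{k+1}+U_{k+2}\le3\eta .\tag*{\qed}
\]
\end{proof}

The second lemma says that a perturbation of the late bonuses is not amplified along the chain. Its constants do not depend on $K$.

\begin{lemma}\label{stable}
Let $a,a^0\in\R^K$ agree in the first $l$ coordinates, where $2\le l<K$. For every equilibrium $\mu^0$ for $a^0$ there is an equilibrium $\mu$ for $a$ such that
\[
\|\mu-\mu^0\|_1\le4\|a-a^0\|_\infty+5\sum_{i>l}|\mu_i-\mu_i^0| .
\]
\end{lemma}
\begin{proof}
In the game with bonuses $a$, charge each player $\theta/2$ times the squared Euclidean distance from that player's part of $\mu^0$, where $\theta>0$. It suffices to prove the inequality for the equilibrium $\mu$ of this game, and then take a limit point as $\theta\to0$.

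For suitable multipliers $\lambda_{\rm odd},\lambda_{\rm even}$, the optimality conditions are
\[
\mu_i=\big(\mu_i^0+(U_i(a,\mu)-\lambda_{(i)})/\theta\big)_+ .
\]
The pair $(a^0,\mu^0)$ satisfies the same conditions, with its best payoffs $\lambda^0$ as multipliers. Put $\nu=\mu-\mu^0$, $\Delta=\sum_{i>l}|\nu_i|$, $A=\|a-a^0\|_\infty$ and
\[
b_i=\sum_{j>i,\ j-i\ \rm odd}\nu_j-\big(\lambda_{(i)}-\lambda^0_{(i)}\big),\qquad0\le i\le K+1 .
\]
Then $b_0=b_K$ and $b_1=b_{K+1}$. For $1\le i\le K$,
\begin{equation}\label{rec}
b_{i-1}-b_{i+1}=\nu_i=\kappa_i(b_i+a_i-a_i^0),
\end{equation}
with coefficients $\kappa_i\ge0$ that can be taken positive whenever $\mu_i^0>0$. In particular, $\nu_i=\kappa_ib_i$ for $i\le l$.

\emph{Step 1.} Let $H_i=|b_i|+|b_{i+1}|$ if $b_ib_{i+1}>0$, and $H_i=-|b_i|-|b_{i+1}|$ otherwise. We claim that $|\nu_i|\le H_{i-1}-H_i$ for $1\le i\le l$. There are three cases.
\begin{itemize}
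\item If $b_{i-1}b_i\le0$, then $b_ib_{i+1}\le0$ and $|b_{i+1}|=|b_{i-1}|+|\nu_i|$.
\item If both products are positive, then $|b_{i+1}|=|b_{i-1}|-|\nu_i|$.
\item If $b_{i-1}b_i>0\ge b_ib_{i+1}$, then $H_{i-1}-H_i\ge|b_{i-1}|+|b_{i+1}|\ge|\nu_i|$.
\end{itemize}
The claim holds in each case. Summation gives
\begin{equation}\label{var}
\sum_{i\le l}|\nu_i|\le|b_0|+|b_1|+|b_l|+|b_{l+1}| .
\end{equation}

\emph{Step 2.} We show that $|b_i|\le A+\Delta$ for $l\le i\le K+1$. In this range, values of the same parity differ by at most $\Delta$. Suppose that one of them exceeds $A+\Delta$. Then all values of its parity in this range exceed $A$. In particular, the first and the last value of this parity among $b_0,\dots,b_{l+1}$ are positive.

The intermediate values of this parity are positive too. Otherwise take the first one with $b_i\le0$. Then $\nu_{i-1}=b_{i-2}-b_i>0$, so $b_{i-1}>0$. Now \eqref{rec} gives successively $b_{i+1}>0$, $b_{i+2}\le0$, and so on. This contradicts the positivity of the last value.

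Thus $b_i+a_i-a_i^0>0$ for all indices $i$ of one player. By \eqref{rec}, the corresponding $\nu_i$ are non-negative and not all zero. This is impossible, because they sum to zero. The case of a value below $-A-\Delta$ is symmetric.

The right-hand side of \eqref{var} is therefore at most $4(A+\Delta)$, which proves the lemma.\qed
\end{proof}

\begin{theorem}\label{lower2}
If \eqref{range} holds, then for every $P\ge1$
\[
N_{\rm SP},\,N_{\rm VI}\ge\frac cL\left(\psi\big(\sqrt{\sigma/\eps}\big)+\frac{n\zeta^2}{\eps^2}\right).
\]
\end{theorem}
\begin{proof}
Place the odd blocks in $x$ and the even blocks in $y$. Put
\[
h_{\rm odd}=w\max_{i\ \rm odd}W_i,\qquad h_{\rm even}=w\max_{i\ \rm even}W_i .
\]
Define $a_1,\dots,a_4$ as in Lemma~\ref{far}, and let $a_i=\ell_i$ for $i\ge5$. The odd bonuses are convex functions of $x$, and the even ones are convex functions of $y$. Hence $f(x,y)=\Lambda\Phi(a(z))$ is convex-concave. By \eqref{noise}, Lemma~\ref{far} applies to $a=a(z)$ with $k=k(z)$.

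Let $\gamma_i$ be the subgradient of $a_i$ at $z$. For a pair of strategies $\mu$, put $g_\mu=\Lambda\sum_i\mu_i\gamma_i$, so that $\|g_\mu\|_1\le2\Lambda w\le1$. Bound $f(x,y')$ from above by fixing the even part of $\mu$, and bound $f(x',y)$ from below by fixing the odd part. This gives
\begin{align}
f(x,y')-f(x',y)&\le\Lambda\Gamma(a,\mu)+\Lambda\ip\mu{a(z)-a(z')}\nonumber\\
&\le\Lambda\Gamma(a,\mu)+\ip{g_\mu}{z-z'} .\label{sub}
\end{align}

\emph{The oracle.} Obtain $a^0$ from $a$ by replacing each $a_i$ with $i\ge k+3$ by its upper bound $\eta h_{(i)}/2$. Choose an equilibrium $\mu^0$ as a function of $a^0$. For each player, move the mass on the indices $i\ge k+3$ to that player's index in $\{k+1,k+2\}$. Call the result $\tilde\mu$, and set $\tilde g(z)=g_{\tilde\mu}$. This oracle has property~1. All selections here and below are from semialgebraic sets and can be made Borel.

If no mass is moved, then $\tilde\mu$ is an equilibrium for $a$, because $a\le a^0$ with equality on its support. Otherwise Lemma~\ref{far}, applied to $a^0$, shows that at most $5\eta$ mass is moved, and that $|a_i|,|a^0_i|\le\eta$ for $i>k$.

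Moving mass to a smaller index cannot help the opponent. Hence $U_i(a,\tilde\mu)\le U_i(a^0,\mu^0)$ for every $i$. By \eqref{gap},
\begin{equation}\label{square}
\Gamma(a,\tilde\mu)\le\ip{\mu^0}{a^0}-\ip{\tilde\mu}{a}\le5\eta\cdot2\eta=10\eta^2 .
\end{equation}
Further, take the equilibrium $\mu$ for $a$ given by Lemma~\ref{stable} with $l=k+2$. By Lemma~\ref{far}, each of $\mu$ and $\mu^0$ has mass at most $5\eta$ beyond $l$. Therefore
\begin{equation}\label{close}
\|\tilde\mu-\mu\|_1\le10\eta+4\cdot2\eta+5\cdot10\eta=68\eta .
\end{equation}
When no mass is moved, \eqref{square} and \eqref{close} hold with $\mu=\tilde\mu$.

We now use this oracle in two ways.
\begin{itemize}
\item Take $g=\tilde g$. If $10\Lambda\eta^2\le\sigma/2$, then \eqref{sub} and \eqref{square} give \eqref{SP} with defect $\sigma/2$, so $g$ is also $\sigma$-monotone. By \eqref{param}, this is possible when $K\le c\,\psi(\sqrt{\sigma/\eps})/L$.
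\item Take $g=g_\mu$ and $w=1$. By \eqref{sub}, $g$ satisfies \eqref{SP} with zero defect. By \eqref{close}, $\|\tilde g-g\|_1\le68\Lambda\eta=136\Lambda\beta$. When $K\le cn\zeta^2/(\eps^2L)$, this is at most $\zeta$ and $w=1$ is admissible.
\end{itemize}

\emph{Property 2.} By \eqref{star}, every bonus at $z^*$ is at most $-7/8$. Let $\ell_K(\hat z)\ge0$. Letting the odd player name $1$ shows that $f(\hat x,y^*)\ge7\Lambda/8$. Letting the even player name $K$ shows that $f(x^*,\hat y)\le\Lambda/8$. So the error in (SP) is at least $3\Lambda/4$.

For (VI), take $z=(\hat z+z^*)/2$. In both cases above, $g(z)=g_\nu$ for a pair of strategies $\nu$ with $\Gamma(a(z),\nu)\le10\eta^2$. We have $U_1\ge0$ and $U_K=\ell_K(z)\ge-1/2$. Hence \eqref{gap} gives $\ip\nu{a(z)}\ge-3/2-10\eta^2$, and
\[
\ip{g(z)}{\hat z-z}\ge\Lambda\ip\nu{a(z)-a(z^*)}\ge\Lambda\big(1/4-10\eta^2\big)\ge\Lambda/5 .
\]
Both families are hiding for both classes, and Lemma~\ref{hide} completes the proof.\qed
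\end{proof}

\subsection{Comparison of the Estimates}

We have $B\ge n^{1/3}$, and $\psi(t)\ge nt^2$ for $t\le1$. Also $B=n^{1/3}\eps^{-2/3}$ for $\eps\ge n^{-1/4}$, and $\psi(t)=nt^2/\eps^2$ for $t\le\eps^2$. Theorems~\ref{upper}--\ref{lower2} therefore give the following.

\begin{corollary}
Let \eqref{range} hold and let $P=\lceil(n/\eps)^{C'}\rceil$, where $C'$ is any sufficiently large constant. For fixed $\eps$, the relations \eqref{law} hold uniformly in $\sigma$ and $\zeta$. For $\eps\ge n^{-1/4}$, with only factors logarithmic in $n/\eps$ hidden,
\begin{align*}
N_{\rm Min}&=\widetilde\Theta\big(n^{1/3}\eps^{-2/3}+n\sigma^2\eps^{-4}\big)&&\text{if }\sigma\le\eps^3,\\
N_{\rm SP}&=\widetilde\Theta\big(n^{1/3}\eps^{-2/3}+n\sigma\eps^{-3}\big)&&\text{if }\sigma\le\eps^5,\ \zeta=0,\\
N_{\rm VI}&=\widetilde\Theta\big(n^{1/3}\eps^{-2/3}+n\sigma\eps^{-3}+n\zeta^2\eps^{-4}\big)&&\text{if }\sigma\le\eps^5,\ \zeta\le\eps^3 .
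\end{align*}
\end{corollary}

\begin{remark}
The lower bounds for (Min) and (SP) remain true if the oracle also reports $f(z)$ with error at most $\sigma+\zeta^2/\eps$. It suffices to report $\Lambda$ times the selected piece in Theorem~\ref{lower1}, and $\Lambda\mathcal L(a,\tilde\mu)$ in Theorem~\ref{lower2}. In particular, for $\eps\ge n^{-1/4}$ the rate $n^{1/3}\eps^{-2/3}$ of \cite{CGJS} is optimal for the exact first-order oracle in both $n$ and $\eps$, up to logarithms.
\end{remark}

\begin{remark}
The construction also applies to the Euclidean unit ball with $\|g\|_2\le1$. Take the first family in Theorem~\ref{lower2} with $w=1$, and pass to the operator $\sqrt{Km}\,g(\sqrt{Km}\,z)$. Its Euclidean norm is at most $2\Lambda\sqrt K$, and $z^*/\sqrt{Km}$ lies in the ball. The same proof shows that $\sigma$-monotone variational inequalities on the ball need at least $c\min\{\eps^{-2},\,n\sigma/(\eps L)\}$ rounds. So once $\sigma\ge L/(n\eps)$, the estimate $\mathcal O(\eps^{-2})$ of \cite{TSAG} is optimal even among parallel methods.
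\end{remark}

\section{Conclusions}

For fixed accuracy, we determined up to logarithms the parallel complexity of minimization, saddle point problems and variational inequalities on the cube under two kinds of oracle error. To use $k$ times fewer rounds than Mirror Descent, where $k$ is at most about $n^{2/3}$, minimization needs $\sigma\lesssim k^{-1/2}$ and tolerates a small constant $\zeta$. Saddle point problems and variational inequalities need $\sigma\lesssim k^{-1}$ and $\zeta\lesssim k^{-1/2}$.

Several questions remain open. We have matched the bounds in $\eps$ only in the ranges given in the corollary. For saddle point problems, the term with $\zeta$ has a gap of $\eps^{-2}$. Our errors are adversarial, and the lower bounds in $\sigma$ and $\zeta$ do not apply to unbiased random noise. Finally, we have not tried to minimize the polynomial number of queries per round.

\begin{thebibliography}{99}
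\bibitem{dA} d'Aspremont, A.: Smooth optimization with approximate gradient. SIAM J. Optim. \textbf{19}(3) (2008)
\bibitem{BJLLS} Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. In: NeurIPS (2019)
\bibitem{ReSQue} Carmon, Y., Jambulapati, A., Jin, Y., Lee, Y.T., Liu, D., Sidford, A., Tian, K.: ReSQueing parallel and private stochastic convex optimization. In: FOCS (2023)
\bibitem{CGJS} Chakrabarty, D., Graur, A., Jiang, H., Sidford, A.: Parallel submodular function minimization. In: NeurIPS (2023)
\bibitem{DGN} Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. \textbf{146} (2014)
\bibitem{DG} Diakonikolas, J., Guzm\'an, C.: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. \textbf{21} (2020)
\bibitem{DBW} Duchi, J.C., Bartlett, P.L., Wainwright, M.J.: Randomized smoothing for stochastic optimization. SIAM J. Optim. \textbf{22}(2) (2012)
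\bibitem{Hal} Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. \textbf{73} (1967)
\bibitem{HS} Hofbauer, J., Sandholm, W.H.: Stable games and their dynamics. J. Econ. Theory \textbf{144}(4) (2009)
\bibitem{Lan} Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. \textbf{149} (2015)
\bibitem{LNN} Lemar\'echal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. \textbf{69} (1995)
\bibitem{N94} Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity \textbf{10}(4) (1994)
\bibitem{NY} Nemirovsky, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{NSB} Nie, Z., Shyam, A., Bullins, B.: Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844 (2026)
\bibitem{TSAG} Titov, A.A., Stonyakin, F.S., Alkousa, M.S., Gasnikov, A.V.: Algorithms for solving variational inequalities and saddle point problems with some generalizations of Lipschitz property for operators. arXiv preprint (2021)
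\bibitem{ZWZ} Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., Lin, Z.: Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462 (2026)
\end{thebibliography}
\end{document}
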